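# $L_1$-Testing Monotonicity on Hypergrids with $O(\sqrt d/\varepsilon)$ Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that monotonicity of functions $f\colon[n]^d\to[0,1]$ can be tested with respect to $L_1$ distance with $O(\sqrt d/\varepsilon)$ queries, for all $n$, $d$ and $\varepsilon$. The tester is adaptive and has one-sided error. It improves on the $O(\frac d\varepsilon\log\frac d\varepsilon)$ bound of Berman, Raskhodnikova and Yaroslavtsev, answering their question about adaptive $L_1$-testers. It also improves on the $d^{1/2+o(1)}/\varepsilon^2$ bound of Black, Chakrabarty and Seshadhri and, for Boolean functions on the hypercube, on the $\tilde O(\sqrt d/\varepsilon^2)$ bound of Khot, Minzer and Safra. The new bound has no logarithmic factors. For even $n$ and $2^{-d/3}\le\varepsilon\le c/\sqrt d$, it is optimal up to a constant factor, even among testers with two-sided error.

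## 1 Introduction

A property tester reads a few values of a function and decides whether the function has a given property or is far from having it. Monotonicity is a central example. Order the hypergrid $[n]^d$ by $x\preceq y$ if $x_i\le y_i$ for all $i$. A function $f$ *violates* a pair $x\prec y$ if $f(x)>f(y)$, and it is *monotone* if it violates no pair.

**$L_p$-testing.** We work in the model of Berman, Raskhodnikova and Yaroslavtsev [1]. For $p\ge1$, a function $f\colon[n]^d\to[0,1]$ is *$\varepsilon$-far* from monotone in $L_p$ if $(\mathbb E|f-g|^p)^{1/p}\ge\varepsilon$ for every monotone $g\colon[n]^d\to[0,1]$. An *$L_p$-tester* accepts monotone functions and rejects $\varepsilon$-far ones, each with probability at least $2/3$. It has *one-sided error* if it never rejects a monotone function. It is *nonadaptive* if its queries do not depend on earlier answers. For Boolean functions, $L_1$-testing is the usual testing in Hamming distance.

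**Previous work.** Improving on Dodis et al. [11], Berman et al. [1, Theorem 1.3] gave a nonadaptive $L_1$-tester with $O(\frac d\varepsilon\log\frac d\varepsilon)$ queries. They also showed that every nonadaptive one-sided tester for Boolean functions is an $L_1$-tester. Later Boolean testers, based on directed isoperimetry, therefore give $L_1$-testers that are sublinear in $d$, at the price of a higher power of $1/\varepsilon$. See Table 1.1.

On the hypercube, Chakrabarty and Seshadhri [9] adaptively test Boolean functions of total influence $I$ with $I\cdot\mathrm{polylog}(d)/\varepsilon^4$ queries. Chen et al. [10] proved that, for each $\alpha>0$, adaptive testers need $\Omega(d^{1/2-\alpha})$ queries when $\varepsilon$ is a small enough constant.

| Domain | Queries | Type | Source |
|---|---|---|---|
| $[n]^d$ | $O(\frac d\varepsilon\log\frac d\varepsilon)$ | n.a. | [1] |
| $[n]^d$, Boolean range only | $O(d2^d\log^{d-1}\frac1\varepsilon+\frac{d^2\log d}{\varepsilon})$ | a. | [1] |
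| $\{0,1\}^d$ | $\tilde O(\sqrt d/\varepsilon^2)$ | n.a. | [16] |
| $[n]^d$ | $\tilde O(d^{5/6}/\varepsilon^{4/3})$ | n.a. | [3] |
| $[n]^d$ | $\tilde O(n^3\sqrt d/\varepsilon^2)$, $\tilde O(n\sqrt d/\varepsilon^2)$ | n.a. | [7], [4] |
| $[n]^d$ | $d^{1/2+o(1)}/\varepsilon^2$ | n.a. | [5] |
| $[n]^d$ | $O(\sqrt d/\varepsilon)$ | a. | Theorem 1.1 |

Table 1.1: One-sided $L_1$-testers for monotonicity (a. = adaptive, n.a. = nonadaptive).

### 1.1 Our Results

**Theorem 1.1.** *For all $n,d\in\mathbb N$ and $\varepsilon\in(0,1)$, monotonicity of functions $f\colon[n]^d\to[0,1]$ has an adaptive $L_1$-tester with one-sided error that makes $O(\sqrt d/\varepsilon)$ queries in the worst case. For every $p\ge1$, it has such an $L_p$-tester with $O(\sqrt d/\varepsilon^p)$ queries. The implied constants are absolute.*

An adaptation of known communication arguments [6, 8] shows that this is tight over a wide range.

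**Theorem 1.2.** *For every $p\ge1$ there is $c_p>0$ with the following property. If $n$ is even and $2^{-d/3}\le\varepsilon^p\le c_p/\sqrt d$, then every $L_p$-tester for monotonicity on $[n]^d$ makes $\Omega(c_p\sqrt d/\varepsilon^p)$ queries. This holds for adaptive testers with two-sided error, on Boolean inputs.*

**Role of adaptivity.** Theorem 1.3 of [1] is nonadaptive and also bounds running time, whereas we count only queries. Adaptivity is necessary for our bound: nonadaptive one-sided testers need $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ queries already for $d=2$ [1, Theorem 2.14]. The first open problem of [1] asks whether adaptivity yields a better $L_1$-tester for real-valued functions. Theorem 1.1 shows that it does, and gives $O(1/\varepsilon)$ in every fixed dimension.

**From hypergrids to hypercubes.** We bound the distance of a Boolean function on $[n]^d$ by the sum of its expected distances on random hypercubes at $O(\log d)$ scales, plus a residual term. The hypercubes come from running quicksort in each coordinate. Their *signed* influences sum to $O(\sqrt d)$ over all scales together.

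**Testing on hypercubes.** We then design a hypercube test whose cost is governed by the signed influence. It picks a point, checks how much noise the value at that point withstands, and invests work accordingly. Persistence under noise was introduced in [16] and was combined with binary search in [9]. Three further ingredients avoid logarithmic losses:

- An isoperimetric inequality lets us use few starting points, so each can be examined carefully.
- A search procedure of constant amortized cost replaces binary search.
- A square-function estimate bounds the work over all noise rates at once.

### 1.2 Notation and Basic Facts

Points are uniformly random unless stated otherwise. Let $\|g\|=\mathbb E|g|$, and let $\operatorname{dist}(g)$ be the distance from $g$ to monotonicity in this norm. For Boolean $g$, it is attained by a Boolean monotone function. We write $A\lesssim B$ for $A=O(B)$. We write $U\sim_\tau V$ for a subset containing each element of $V$ independently with probability $\tau$. We often use $1-\prod_i(1-p_i)\ge\frac12\min(1,\sum_ip_i)$.

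Dummy coordinates do not change $\operatorname{dist}$, so in the upper bound we assume that $d$ exceeds a large constant. Set
$$L=\lceil\log_2d\rceil,\qquad \theta=d^{-3/4},\qquad K=\theta d=d^{1/4},\qquad \gamma=d^{-1/10}.$$
In particular, $L/\sqrt K\le\gamma$.

A *trial* is a randomized procedure that rejects only when it has found a violated pair. All our subroutines are trials. When a subroutine rejects, its caller immediately rejects and stops. The *cost* of a trial is its expected number of queries. To *test* a set of points is to query them and reject if they contain a violated pair.

**Lemma 1.3** ([1, Lemma 2.1])**.** *For $f\colon[n]^d\to[0,1]$, let $f_{(t)}=\mathbf 1[f\ge t]$. Then $\operatorname{dist}(f)=\int_0^1\operatorname{dist}(f_{(t)})\,dt$.*

**Theorem 1.4** ([16], as sharpened in [17, Theorem 2.9])**.** *Let $h\colon\{0,1\}^d\to\{0,1\}$. Assign each violated edge to one of its endpoints arbitrarily, and let $k(x)$ edges be assigned to $x$. Then $\operatorname{dist}(h)\lesssim\mathbb E\sqrt{k(x)}$.*

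For $F\colon2^V\to\{0,1\}$ and $U\sim_\tau V$, put $\partial_iF=\mathbb E[F(U\cup\{i\})-F(U\setminus\{i\})]$. The degree-one part of the $\tau$-biased Fourier expansion of $F$ is $\sum_i\partial_iF\cdot(\mathbf 1[i\in U]-\tau)$. Hence
$$\tau(1-\tau)\sum_i(\partial_iF)^2\le\operatorname{Var}F\le\tfrac14.\tag{1}$$

**Sorting.** For functions on a product of $d$ intervals, let $\sigma_i$ sort the values on every line in direction $i$. This operator preserves pointwise inequalities between functions, does not increase $L_1$ distances between functions, and preserves monotonicity in other directions [11, 13]. Let $\sigma_R$ apply the $\sigma_i$ with $i\in R$ in increasing order of $i$, and let $\sigma=\sigma_{[d]}$. Then $\sigma g$ is monotone, and
$$\|g-\sigma g\|\le2\operatorname{dist}(g),\qquad \operatorname{dist}(g)\le\sum_i\|g-\sigma_ig\|\le2d\,\mathbb E_\ell\operatorname{dist}(g|_\ell).\tag{2}$$
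Here $\ell$ is the line through a random point in a random direction. The first inequality holds because $\sigma$ fixes a closest monotone function. The second follows by telescoping. The third is the first one applied to lines.

## 2 Bounds on the Distance to Monotonicity

### 2.1 From Hypergrids to Hypercubes

Independently in each coordinate, build a sequence of partitions of $[n]$ into intervals. Level $0$ has the single part $[n]$. Each part $I$ of level $j$ independently chooses a uniform *pivot* $v\in I$. The nonempty sets among $\{t\in I:t<v\}$, $\{v\}$ and $\{t\in I:t>v\}$ become parts of level $j+1$. A *cell* of level $j$ is a product of $d$ parts of level $j$, one from each coordinate.

For a function $g$ and points $x,v\in[n]^d$, define $g^{x,v}$ on $\{0,1\}^d$ as follows: $g^{x,v}(z)$ is the value of $g$ at the point whose $i$th coordinate is $\min(x_i,v_i)$ if $z_i=0$ and $\max(x_i,v_i)$ if $z_i=1$. A pair violated by $g^{x,v}$ gives a pair violated by $g$.

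Let $v^j(x)$ be the vector of pivots of the level-$j$ parts containing $x_1,\dots,x_d$. For uniform $x$, define the random function $f_j=f^{x,v^j(x)}$, and let $Q_j$ be the level-$j$ cell containing $x$.

Given the level-$j$ partitions and $Q_j$, the points $x$ and $v=v^j(x)$ are independent and uniform in $Q_j$. Set $z_i=\mathbf 1[x_i>v_i]$, breaking ties by fair coins. Then $g^{x,v}(z)=g(x)$, and
$$z\text{ is uniform, given the level-}j\text{ partitions and the unordered pairs }\{x_i,v_i\}.\tag{3}$$

**Lemma 2.1** (Reduction to hypercubes)**.** *For every $f\colon[n]^d\to\{0,1\}$ and $J\ge0$,*
$$\operatorname{dist}(f)\le2\sum_{j<J}\mathbb E\operatorname{dist}(f_j)+2\,\mathbb E\operatorname{dist}(f|_{Q_J}).$$

The proof repairs $f$ by comparing points with pivots, an idea familiar from local monotonicity reconstruction [18, 2]. With random pivots, each round of repairs is nonexpansive in expectation.

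*Proof.* For $j<J$, define $P_{j,i}$ as follows. Let $x'$ be $x$ with coordinate $i$ replaced by $v^j(x)_i$. Then $(P_{j,i}g)(x)$ is $\min(g(x),g(x'))$ if $x_i\le x'_i$, and $\max(g(x),g(x'))$ otherwise. Let $P_{J,i}$ apply $\sigma_i$ inside each level-$J$ cell. For $j\le J$, put $A_j=P_{j,d}\cdots P_{j,1}$.

First we show that $A_J\cdots A_0f$ is monotone. Call $g$ *$j$-ordered in direction $i$* if its slices satisfy $g|_{x_i=s}\le g|_{x_i=t}$ whenever $s<t$ lie in different level-$j$ parts of coordinate $i$. Every function is $0$-ordered. An operator in another direction applies the same order-preserving map to all these slices, so it preserves inequalities between them. The operator $P_{j,i}$ replaces each value by a value from the same line and the same level-$j$ part, so it preserves being $j$-ordered in direction $i$. For $j<J$, it also makes values to the left of a pivot at most the pivot's value, and values to the right at least that value, within each part. The result is $(j+1)$-ordered. Finally, $P_{J,i}$ makes a $J$-ordered function monotone in direction $i$.

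Next, fix $j<J$, and take $v,z$ as in (3). We have $(A_jg)(x)=(\sigma g^{x,v})(z)$. Indeed, both sides are the same nested expression, in which coordinate $i$ is minimized over $\{x_i,v_i\}$ if $x_i<v_i$ and maximized if $x_i>v_i$. Suppose $g,g'$ depend only on pivots of levels below $j$. By (3) and the properties of $\sigma$,
$$\mathbb E\|A_jg-A_jg'\|\le\mathbb E\|g-g'\|,\qquad \mathbb E\|f-A_jf\|\le2\,\mathbb E\operatorname{dist}(f_j).$$
The operator $A_J$ is also nonexpansive, and $\mathbb E\|f-A_Jf\|\le2\,\mathbb E\operatorname{dist}(f|_{Q_J})$. Therefore
$$\operatorname{dist}(f)\le\sum_{j=0}^J\mathbb E\|A_J\cdots A_{j+1}f-A_J\cdots A_{j+1}A_jf\|\le\sum_{j=0}^J\mathbb E\|f-A_jf\|,$$
where the last step removes the operators one at a time, from the left. ∎

The *signed influence* of $h\colon\{0,1\}^d\to\{0,1\}$ is
$$\mathrm{SI}(h)=\sum_i\mathbb E\big[h(z^{i\to1})-h(z^{i\to0})\big]=2\,\mathbb E\Big[h(z)\sum_i(2z_i-1)\Big],$$
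where $z^{i\to b}$ is $z$ with coordinate $i$ set to $b$.

**Lemma 2.2.** *For every $f\colon[n]^d\to\{0,1\}$ and $J\ge0$, we have $\sum_{j<J}\mathbb E\,\mathrm{SI}(f_j)\le4\sqrt d$.*

*Proof.* In one coordinate, let $I_j(t)$ be the level-$j$ part containing $t$, and let $v_j(t)$ be its pivot. Put $\varphi(t)=\mathbb E\sum_{j<J}\operatorname{sgn}(t-v_j(t))$. By (3), the sum in the lemma equals $2\,\mathbb E[f(x)\sum_i\varphi(x_i)]$.

Suppose the process starts from an interval $I\ni t$ and runs forever. An element $s\ne t$ of $I$ becomes a pivot of $t$'s part exactly when it is the first pivot chosen between $s$ and $t$, inclusive. So the expected sum of all the signs is
$$\psi_I(t)=\sum_{s\in I}\frac{\operatorname{sgn}(t-s)}{|t-s|+1}.$$
By symmetry, $\psi_I$ has mean zero on $I$. If $t$ is the $k$th smallest and $k'$th largest element of $I$, then
$$\psi_I(t)^2\le\ln^2(k/k')\le\ln^2(|I|/k)+\ln^2(|I|/k').$$
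Thus the mean of $\psi_I^2$ on $I$ is at most $2\int_0^1\ln^2u\,du=4$.

Now $\varphi(t)=\psi_{[n]}(t)-\mathbb E\,\psi_{I_J(t)}(t)$. Hence $\varphi$ has mean zero and $L_2$ norm at most $4$. Since $\operatorname{Var}f\le1/4$, Cauchy–Schwarz gives the claim. ∎

### 2.2 An Isoperimetric Inequality with an Exceptional Set

Fix $h\colon\{0,1\}^d\to\{0,1\}$. Let $Q_R(x)$ be the subcube through $x$ with free coordinates $R$, and put
$$D=\mathbb E_{x,\;R\sim_\theta[d]}\operatorname{dist}(h|_{Q_R(x)}).$$
For $Z\subseteq\{0,1\}^d$, let $\mu(Z)=|Z|/2^d$. Let $e(Z)$ be the number of violated edges with no endpoint in $Z$, divided by $2^d$. Theorem 1.4 gives $\operatorname{dist}(h)\lesssim\sqrt d\,\mu(Z)+e(Z)$. We reduce the coefficient of $\mu(Z)$ by a power of $d$.

**Lemma 2.3.** *For every $Z$, we have $\operatorname{dist}(h)\lesssim\gamma\sqrt d\,(D+\mu(Z))+e(Z)$.*

*Proof.* Let $G_x(R)=(\sigma_Rh)(x)$ and $u(x)=\mathbb E_{R\sim_\theta[d]}G_x(R)$. Applying (2) in each subcube gives $\|h-u\|\le2D$. Let $\delta_i(x)=\max(0,u(x^{i\to0})-u(x^{i\to1}))$. We claim that
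$$\sum_i\delta_i(x)^2\le\frac1{4\theta}\qquad\text{for every }x.\tag{4}$$

Write $x^b=x^{i\to b}$, and take $R\not\ni i$. Let $h_0,h_1$ be the slices $x_i=0$ and $x_i=1$ of $\sigma_{R\cap[i-1]}h$, and let $\sigma'=\sigma_{R\setminus[i]}$. The slices of $\sigma_Rh$ are $\sigma'h_0$ and $\sigma'h_1$. Those of $\sigma_{R\cup\{i\}}h$ are $\sigma'\min(h_0,h_1)$ and $\sigma'\max(h_0,h_1)$. Since $\sigma'$ preserves order,
$$G_{x^0}(R\cup\{i\})\le G_{x^1}(R),\qquad G_{x^1}(R\cup\{i\})\ge G_{x^0}(R).$$
So $\mathbb E[G_{x^0}(R)-G_{x^1}(R)\mid i\notin R]$ is at most both $-\partial_iG_{x^0}$ and $\partial_iG_{x^1}$. When $i\in R$, we have $G_{x^0}(R)\le G_{x^1}(R)$. Thus $\delta_i(x)\le(1-\theta)|\partial_iG_x|$, and (4) follows from (1).

Let $W=Z\cup\{x:|h(x)-u(x)|\ge1/4\}$, so that $\mu(W)\le\mu(Z)+8D$. Choose $s$ uniformly in $[1/4,3/4]$. The Boolean function $u_{(s)}=\mathbf 1[u\ge s]$ agrees with $h$ outside $W$. If it violates the edge at $x$ in direction $i$, then $\delta_i(x)\ge|u(x)-s|$. By (4), it violates at most
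$$\min\Big(d,\ \frac1{4\theta(u(x)-s)^2}\Big)$$
edges at $x$. The square root of this bound has expectation $O(L/\sqrt\theta)$ over $s$.

Apply Theorem 1.4 to $u_{(s)}$, assigning each violated edge to an endpoint in $W$ whenever possible. The remaining edges are violated by $h$ and avoid $Z$. Averaging over $s$,
$$\operatorname{dist}(h)\le\mu(W)+\mathbb E_s\operatorname{dist}(u_{(s)})\lesssim\frac L{\sqrt\theta}\,\mu(W)+e(Z).$$
Finally, $L/\sqrt\theta=L\sqrt{d/K}\le\gamma\sqrt d$. ∎

## 3 Adaptive Testing of Boolean Functions on Hypercubes

**Theorem 3.1.** *There are an absolute constant $C_0>0$ and a trial whose rejection probability $r$ and cost $q$, on every $h\colon\{0,1\}^d\to\{0,1\}$, satisfy*
$$r\gtrsim\frac{\operatorname{dist}(h)}{\sqrt d},\qquad q\le C_0\frac{\mathrm{SI}(h)}{\sqrt d}+O\Big(\frac1L+\sqrt d\,r\Big).$$

### 3.1 Searching for a Violated Edge

Let $F\colon2^V\to\{0,1\}$ with $|V|\le d$, and let $\tau\le1/32$. With respect to the $\tau$-biased measure, put $a_i=-\partial_iF$ and $H(t)=\tau\cdot|\{i:a_i\ge t\}|$. By (1), $H(t)\le1/t^2$. Algorithm 1 looks for a coordinate with large $a_i$. It uses a pruned tree search in the style of Goldreich and Levin [14].

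> **Algorithm 1:** $\mathrm{Search}(F,\tau,t)$, for $t\in\{1/2,1/32\}$.
>
> 1. Draw $U\sim_\tau V$. Give each $i\in V$ an independent uniform label in $\{0,1\}^{L+20}$. For a binary string $w$, let $B_w$ consist of the elements whose labels begin with $w$. With $U'\sim_\tau V$, define
> $$\Delta_w=\mathbb E_{U'}\big[F(U')-F\big((U'\setminus B_w)\cup(U\cap B_w)\big)\big].$$
> 2. Visit all strings of length $20$. To *visit* a string $w$ of length $k$, estimate $\Delta_w$ within $t/4$, with failure probability at most $4^{-k}$, using $O(k)$ fresh samples. Say that $w$ *passes* if the estimate is at least $t/2$.
> 3. If a visited $w$ passes and $k<L+20$, visit $w0$ and $w1$.
> 4. If a visited $w$ passes, $k=L+20$ and $B_w=\{i\}$, draw a fresh $U'\sim_\tau V$ and test the pair $U'\setminus\{i\}$, $U'\cup\{i\}$.

**Lemma 3.2.** *For both values of $t$, Search rejects with probability $\Omega(H(t))$ and has cost $O(L^2)$. For $t=1/2$, its cost is $O(1+L^2H(1/32))$.*

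*Proof.* Imagine that the estimates are drawn in advance for all strings, so that passing is defined for unvisited strings too. Fix $w$ of length $k$ and let $\rho=2^{-k}$. Then $B_w\sim_\rho V$, independently of $U$. In the orthonormal $\tau$-biased Fourier basis $\{\phi_S\}$,
$$\Delta_w=-\sum_{\emptyset\ne S\subseteq B_w}\hat F(S)\phi_S(U),\qquad \mathbb E\Delta_w^2=\sum_{S\ne\emptyset}\rho^{|S|}\hat F(S)^2\le\rho/4.\tag{5}$$

**Rejection probability.** Suppose $a_i\ge t$. Condition on $i\in U$ and on the label of $i$, and let $w$ be its prefix of length $k$. Then $\Delta_w$ has mean $(1-\tau)a_i\ge7t/8$. Its variance is at most $2^{-k}/4$, by (5) applied to $F(\cdot\cup\{i\})$. By Chebyshev's inequality, $w$ fails to pass with probability at most $16\cdot2^{-k}/t^2+4^{-k}$. Another element has the same label as $i$ with probability at most $2^{-20}$. Summing over $k\ge20$, with probability at least $3/4$ all these prefixes pass and the label is unique. Call this event $E_i$.

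Choose a largest set $T\subseteq\{i:a_i\ge t\}$ subject to $\tau|T|\le1/4$. Then $\tau|T|\ge\min(H(t),1/8)\gtrsim H(t)$. The events $E_i\cap\{U\cap T=\{i\}\}$, for $i\in T$, are disjoint, and each has probability at least $\tau(3/4-1/4)$. On the $i$th event, the algorithm either rejects earlier or tests a fresh edge in direction $i$. That edge is violated with probability at least $a_i\ge t$. This proves the first claim.

**Cost.** Let $p_k$ be the probability that a fixed string of length $k$ passes. The cost is $O(1+\sum_{k=20}^{L+20}k2^kp_k)$. By (5), $p_k\lesssim2^{-k}$, which gives $O(L^2)$.

Now let $t=1/2$. A string with an accurate estimate passes only if $\Delta_w\ge1/8$. Write $\Delta_w=\sum_iX_i+\Delta'$, where
$$X_i=\mathbf 1[i\in B_w]\,a_i\,(\mathbf 1[i\in U]-\tau)$$
and $\Delta'$ consists of the terms of (5) with $|S|\ge2$. Since $\mathbb E\Delta'^2\le\rho^2$, we have $\Pr[\Delta'\ge1/16]\lesssim\rho^2$.

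Let $Y_i=\min(32X_i,1)$. Because $\tau\le1/32$, we have $Y_i=32X_i$ unless $i\in B_w\cap U$ and $a_i\ge1/32$. Such an $i$ exists with probability at most $\rho H(1/32)$. The $Y_i$ are independent, $\mathbb EY_i\le0$, and $\sum_i\mathbb EY_i^2\lesssim\rho$ by (1). For $\lambda=\ln(1/\rho)$ and $y\le1$,
$$e^{\lambda y}\le1+\lambda y+(e^\lambda-1-\lambda)y^2\le1+\lambda y+y^2/\rho.$$
Hence $\mathbb E\exp(\lambda\sum_iY_i)=O(1)$, and $\Pr[\sum_iY_i\ge2]\lesssim\rho^2$. Altogether, $p_k\lesssim4^{-k}+2^{-k}H(1/32)$, which gives the last claim. ∎

Let $N_\tau(x)$ be the distribution obtained by flipping each bit of $x$ independently with probability $\tau$. Put $\nu_\tau(x)=\Pr_{y\sim N_\tau(x)}[h(y)\ne h(x)]$. Call $x$ *$\tau$-persistent* if $\nu_\tau(x)\le1/16$.

**Lemma 3.3.** *For $\tau\le1/32$, there is a trial $\mathrm{Probe}(x,\tau)$ with cost $O(1+L^4r')$, where $r'$ is its rejection probability. If $x$ lies on $k$ violated edges with both endpoints $\tau$-persistent, then $r'\gtrsim\tau k$.*

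*Proof.* Query $h(x)$. We may assume $h(x)=1$. Otherwise, work with the function $y\mapsto1-h(\mathbf 1-y)$ at the point $\mathbf 1-x$; this transformation preserves violations and persistence.

Let $V=\{i:x_i=0\}$. Obtain $z$ from $x$ by changing each $1$ to $0$ independently with probability $\tau$, and define $F(U)=h(z+\mathbf 1_U)$ for $U\subseteq V$. Run $\mathrm{Search}(F,\tau,1/2)$. Then, with probability $1/L^2$, run $\mathrm{Search}(F,\tau,1/32)$.

By Lemma 3.2, the cost is $O(1+L^2\,\mathbb E_zH(1/32))$, and $r'\gtrsim\mathbb E_zH(1/32)/L^2$. This proves the cost bound.

Consider one of the $k$ edges. Its direction $i$ lies in $V$, and
$$\mathbb E_z\,a_i=\mathbb E_{y\sim N_\tau(x)}\big[h(y^{i\to0})-h(y^{i\to1})\big]\ge1-\frac{2/16}{1-\tau}\ge\frac34.$$
Here we used that $y^{i\to b}$ has distribution $N_\tau(x^{i\to b})$ conditioned on bit $i$ not flipping. As $a_i\le1$, we get $\Pr_z[a_i\ge1/2]\ge1/2$. Therefore $r'\gtrsim\mathbb E_zH(1/2)\ge\tau k/2$. ∎

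### 3.2 The Hypercube Trial and Its Rejection Probability

Let $\mathcal T=\{2^{-5},2^{-6},\dots,2^{-L-5}\}$ and $M=\lceil\gamma^{-1/2}\rceil$. Denote the least and greatest points of a subcube $Q$ by $\mathrm{lo}$ and $\mathrm{hi}$. Call $Q$ *open* if $h(\mathrm{lo})<h(\mathrm{hi})$. The partial learner of [1] uses extreme corners in a similar way.

> **Algorithm 2:** $\mathrm{Screen}(x,\tau)$.
>
> 1. Draw $R\sim_\theta[d]$ and let $Q=Q_R(x)$. Obtain $y$ from $x$ by flipping each bit in $R$ independently with probability $\min(\tau/\theta,1/2)$.
> 2. Test $\{\mathrm{lo},x,y,\mathrm{hi}\}$.
> 3. If $Q$ is open, then for each $i\in R$ test an independent uniform edge of $Q$ in direction $i$.

> **Algorithm 3:** The hypercube trial.
>
> 1. With probability $1-\gamma$, stop. Otherwise draw a uniform $x\in\{0,1\}^d$.
> 2. For each $\tau\in\mathcal T$, run $\mathrm{Screen}(x,\tau)$ $M$ times.
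> 3. For each $\tau\in\mathcal T$, query independent $y,y'\sim N_{2\tau}(x)$. If $\tau=2^{-5}$ or $h(y)=h(y')\ne h(x)$, run $\mathrm{Probe}(x,\tau)$ $\lceil1/(\gamma\tau\sqrt d)\rceil$ times.

Let $r$ be the rejection probability of Algorithm 3. Let $\beta$ be that of $\mathrm{Screen}(x,2^{-5})$ for uniform $x$. Then $r\ge\gamma\beta$.

For a subcube $Q$, let $I^-(Q)$ be the sum, over its directions, of the fraction of its edges in that direction that $h$ violates. For each $R$, define $g_R\colon\{0,1\}^d\to\{0,1\}$ separately on each subcube $Q$ with free coordinates $R$:
$$g_R|_Q=\begin{cases}h|_Q&\text{if }Q\text{ is open and }I^-(Q)\le1,\\ \text{the constant }h(\mathrm{lo})&\text{otherwise.}\end{cases}$$
Let $I_R$ be the sum, over $i\in R$, of the fraction of all edges in direction $i$ on which $g_R$ is nonconstant. Define $I_R^-$ in the same way, counting only edges violated by $g_R$.

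**Claim 3.4.** *Given $R,x,y$, Screen rejects with probability at least $1/2$ if $h$ and $g_R$ differ at $x$ or at $y$. Moreover, each of $D$, $\mathbb E_R\|h-g_R\|$ and $\mathbb E_RI_R^-$ is at most $2\beta$.*

*Proof.* If $Q$ is not open, every point of $Q$ whose value differs from $h(\mathrm{lo})$ forms a violated pair with $\mathrm{lo}$ or with $\mathrm{hi}$. The fraction of such points is at least $\operatorname{dist}(h|_Q)$. If $Q$ is open, Step 3 of Screen finds a violation with probability at least $\frac12\min(1,I^-(Q))$, and $\operatorname{dist}(h|_Q)\le\min(1,I^-(Q))$ by (2). These two cases give the first statement. Averaging them over $Q$ gives the second. ∎

**Lemma 3.5.** $r\gtrsim\operatorname{dist}(h)/\sqrt d$.

*Proof.* Every point is persistent at the smallest rate in $\mathcal T$, since $\nu_\tau\le d\tau$. Let $\tau(x)$ be the largest $\tau\in\mathcal T$ such that $x$ is persistent at all rates in $\mathcal T$ that are at most $\tau$. Assign each violated edge to an endpoint with the smaller value of $\tau(\cdot)$, and let $k(x)$ edges be assigned to $x$. Both endpoints of each of these edges are $\tau(x)$-persistent.

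Either $\tau(x)=2^{-5}$ or $\nu_{2\tau(x)}(x)>1/16$. So the condition in Step 3 holds at rate $\tau(x)$ with probability at least $1/256$. Let $Z=\{x:k(x)\ge\gamma\sqrt d\}$. By Lemma 3.3,
$$r\gtrsim\gamma\,\mathbb E\min\Big(1,\frac{k(x)}{\gamma\sqrt d}\Big)\ge\gamma\mu(Z)+\frac{e(Z)}{\sqrt d}.$$
Also $r\ge\gamma\beta\ge\gamma D/2$. Now apply Lemma 2.3. ∎

### 3.3 Cost of the Hypercube Trial

Let $\bar I=\mathbb E_RI_R$. The next claim is a version, for the functions $g_R$, of the influence bound in [16, Theorem 9.1].

**Claim 3.6.** $\bar I/\theta\le\mathrm{SI}(h)+O(1+dr)$.

*Proof.* Let $Y=\sum_{i\in R}(2x_i-1)$. Splitting the nonconstant edges into increasing and violated ones gives $\bar I=2\,\mathbb E[g_R(x)Y]+2\,\mathbb EI_R^-$. Also $2\,\mathbb E[h(x)Y]=\theta\,\mathrm{SI}(h)$.

For $|\lambda|\le1$, we have $\mathbb Ee^{\lambda Y}=(1-\theta+\theta\cosh\lambda)^d\le e^{K\lambda^2}$. Taking $\lambda=\pm L/(2\sqrt K)$ gives $\Pr[|Y|>L\sqrt K]\le2e^{-L^2/4}\le d^{-2}$. By Claim 3.4,
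$$\mathbb E\big[|g_R(x)-h(x)|\,|Y|\big]\le2\beta L\sqrt K+1/d.$$
Thus $\bar I\le\theta\,\mathrm{SI}(h)+O(\beta L\sqrt K+1/d)$. Divide by $\theta=K/d$ and use $\beta L/\sqrt K\le\beta\gamma\le r$. ∎

Let $\pi(x)$ be the probability that Step 2 of Algorithm 3 does not reject, given $x$. Then $r\ge\gamma\,\mathbb E[1-\pi(x)]$.

**Claim 3.7.** $\displaystyle\sum_{\tau\in\mathcal T}\frac1\tau\,\mathbb E[\pi(x)\nu_\tau(x)^2]\lesssim\bar I/\theta+dr$.

*Proof.* We use the Fourier expansion under the uniform measure. For $\lambda\ge0$, summing two geometric series gives
$$\sum_{\tau\in\mathcal T}\frac{\min(1,\lambda\tau)^2}{\tau}\le4\lambda.\tag{6}$$

**Rates $\tau\le\theta/2$.** The point $y$ in $\mathrm{Screen}(x,\tau)$ has distribution $N_\tau(x)$. Over the choice of $R$ and $y$, let $\tilde\nu_\tau(x)$ be the probability that $g_R(x)\ne g_R(y)$. Let $b_\tau(x)$ be the probability that $h$ and $g_R$ differ at $x$ or at $y$. Then $\nu_\tau\le\tilde\nu_\tau+b_\tau$, so $\pi\nu_\tau^2\le2\tilde\nu_\tau^2+2\pi b_\tau^2$.

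Put $s=Mb_\tau(x)/2$. Claim 3.4 gives $\pi(x)\le e^{-s}$. Since $s^2\le e^s-1$,
$$\pi(x)b_\tau(x)^2\le\frac4{M^2}(1-e^{-s})\le4\gamma(1-\pi(x)).$$
As $\sum_{\tau\in\mathcal T}1/\tau\lesssim d$, these terms contribute $O(dr)$.

Since $g_R$ is Boolean, $\tilde\nu_\tau(x)=\mathbb E_R\big|g_R(x)-\mathbb E[g_R(y)\mid R,x]\big|$. Averaging over $y$ multiplies $\hat g_R(S)$ by $(1-2\tau/\theta)^{|S\cap R|}$. By Jensen's inequality and Parseval's identity,
$$\mathbb E\tilde\nu_\tau^2\le\mathbb E_R\sum_S\hat g_R(S)^2\min\big(1,\,2\tau|S\cap R|/\theta\big)^2.$$
Now (6) and the identity $I_R=4\sum_S|S\cap R|\,\hat g_R(S)^2$ show that these terms contribute $O(\bar I/\theta)$.

**Rates $\tau>\theta/2$.** In the same way, $\mathbb E\nu_\tau^2\le\sum_S\hat h(S)^2\min(1,2\tau|S|)^2$. Over these rates, $\sum1/\tau\le4/\theta$. Together with (6), this bounds their contribution by a constant times
$$\frac1\theta\sum_S\hat h(S)^2\min(1,\theta|S|)\le\frac2\theta\sum_S\hat h(S)^2\big(1-(1-\theta)^{|S|}\big)=\frac{\mathbb E\nu_{\theta/2}}\theta.$$
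A uniform point of $Q_R(x)$ has distribution $N_{\theta/2}(x)$. Replacing $h$ by $g_R$ at both points and using Claim 3.4, we get $\mathbb E\nu_{\theta/2}\le\bar I+4\beta$. Finally, $\beta/\theta\le r/(\gamma\theta)\le dr$. ∎

*Proof of Theorem 3.1.* The trial is Algorithm 3. By Lemma 3.5, it remains to bound its cost.

**Calls to Screen.** For uniform $x$, the point $\mathrm{hi}$ has independent bits of mean $(1+\theta)/2$, and $\mathrm{lo}$ has independent bits of mean $(1-\theta)/2$. Each distribution has $\chi^2$-divergence $(1+\theta^2)^d-1\lesssim\theta^2d$ from uniform. Hence
$$\Pr[Q\text{ is open}]=\mathbb E[h(\mathrm{hi})-h(\mathrm{lo})]+\Pr[h(\mathrm{lo})>h(\mathrm{hi})]\le O(\theta\sqrt d)+\beta.$$
We have $\Pr[|R|>2K]\le e^{-K/3}$ and $K\theta\sqrt d=1$. So one call costs $O(1+K\beta)$ on average over $x$. The contribution of Step 2 is therefore
$$O\big(\gamma LM(1+K\beta)\big)=O(L\sqrt\gamma+LMKr)=O(1/L+\sqrt d\,r).$$
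The queries to $y,y'$ in Step 3 add $O(\gamma L)=O(1/L)$.

**Calls to Probe.** Let $P$ be the expected number of calls. Treating the rounding and the rate $2^{-5}$ separately,
$$P\le\gamma(L+1)+\frac{32}{\sqrt d}+\frac2{\sqrt d}\sum_{\tau\in\mathcal T}\frac1\tau\,\mathbb E[\pi(x)\nu_\tau(x)^2].$$
By Claims 3.7 and 3.6, $P\le C\cdot\mathrm{SI}(h)/\sqrt d+O(1/L+\sqrt d\,r)$ for an absolute constant $C$.

Apply Lemma 3.3 to each call, conditioned on the history before it. At most one call rejects, so the total cost of the calls is at most $C'(P+L^4r)$ for an absolute constant $C'$. Since $L^4\le\sqrt d$, the theorem holds with $C_0=CC'$. ∎

## 4 $L_1$-Testing Monotonicity on Hypergrids

Set $J=8L$. We first handle the residual term in Lemma 2.1.

**Lemma 4.1.** *There is a trial for $f\colon[n]^d\to\{0,1\}$ with rejection probability $r\gtrsim\mathbb E\operatorname{dist}(f|_{Q_J})/\sqrt d$ and cost $O(1+\sqrt d\,r)$.*

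*Proof.* We start with a test for a Boolean function $g$ on a line. It is an early-stopping form of the binary search test of [12].

Consider the following labeling process. Query a median $c$ of the interval of unlabeled points. If $g(c)=1$, give label $1$ to all unlabeled points that are at least $c$. Otherwise, give label $0$ to all those that are at most $c$. Repeat until every point is labeled. The final labeling is monotone, and a point whose label differs from its value forms a violated pair with the median that labeled it.

The *line test* picks a uniform point, runs the process only until that point is labeled, and tests the point against the last median. It rejects with probability at least $\operatorname{dist}(g)$. Each step labels at least half of the remaining points, so its cost is at most $3$.

The trial draws $x$ and its cell $Q_J$. Let $s=\lfloor n/d^2\rfloor$, and define points $a,b$ by $a_i=\max(1,x_i-s)$ and $b_i=\min(n,x_i+s)$. Draw a uniform $y\in Q_J$ and test $\{a,y,b\}$. Let $E$ be the event that $f(a)<f(b)$ or that $Q_J$ is not contained in the box $[a,b]$. If $E$ occurs, run the line test on $\lceil\sqrt d\rceil$ independent random lines of $Q_J$, chosen as in (2).

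**Rejection probability.** Fix $x$ and $Q_J$. If $E$ fails, every $y\in Q_J$ with $f(y)\ne f(a)$ causes rejection, so the trial rejects with probability at least $\operatorname{dist}(f|_{Q_J})$. If $E$ holds, (2) gives rejection probability $\Omega(\operatorname{dist}(f|_{Q_J})/\sqrt d)$.

**Cost.** Two distinct random elements of a part remain in the same part at the next level with probability at most $2/3$. Hence each side of $Q_J$ has expected diameter at most $(2/3)^Jn\le n/d^4$. By Markov's inequality and a union bound, $\Pr[Q_J\not\subseteq[a,b]]\le1/d$.

The total variation distance between $a$ and $b$ is at most $2ds/n\le2/d$. So $\Pr[f(a)<f(b)]\le2/d+\Pr[f(a)>f(b)]\le2/d+r$. The cost is $O(1+\sqrt d\Pr[E])=O(1+\sqrt d\,r)$. ∎

*Proof of Theorem 1.1.* The tester is Algorithm 4, where $C$ is a large constant.

> **Algorithm 4:** Adaptive $L_1$-tester for monotonicity of $f\colon[n]^d\to[0,1]$.
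>
> Perform independent rounds of the following steps. Reject if any round rejects. Accept once $\lceil CL\sqrt d/\varepsilon\rceil$ rounds are complete or the budget of $\lceil C\sqrt d/\varepsilon\rceil$ queries is exhausted.
>
> 1. Draw uniform $t\in[0,1]$ and $j\in\{0,\dots,J\}$. Let $g=f_{(t)}$.
> 2. If $j<J$, draw the hypercube function $g_j$ of Section 2.1 and run Algorithm 3 on it.
> 3. If $j=J$, run the trial of Lemma 4.1 on $g$.

The query bound holds by construction. A pair violated by $g_j$ or $g$ gives a pair violated by $f$, so monotone functions are always accepted.

Fix $t$. Let $r_j$ and $q_j$ be the rejection probability and cost of a round, given $t$ and $j$. By Theorem 3.1 and Lemmas 4.1 and 2.1,
$$\sum_{j=0}^Jr_j\gtrsim\operatorname{dist}(g)/\sqrt d.$$
By Theorem 3.1 and Lemmas 4.1 and 2.2,
$$\sum_{j=0}^Jq_j\le\frac{C_0}{\sqrt d}\sum_{j<J}\mathbb E\,\mathrm{SI}(g_j)+O\Big(1+\sqrt d\sum_{j=0}^Jr_j\Big)\lesssim1+\sqrt d\sum_{j=0}^Jr_j.$$
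These bounds are linear, so we may average them over $t$. By Lemma 1.3, the rejection probability $r$ and cost $q$ of one round satisfy
$$r\gtrsim\frac{\operatorname{dist}(f)}{L\sqrt d},\qquad q\lesssim\frac1L+\sqrt d\,r.$$

Suppose $\operatorname{dist}(f)\ge\varepsilon$, and consider running rounds until the first rejection, with no limits. The expected number of rounds is $1/r\lesssim L\sqrt d/\varepsilon$. The expected number of queries is
$$\sum_{k\ge0}(1-r)^kq=\frac qr\lesssim\frac1{Lr}+\sqrt d\lesssim\frac{\sqrt d}\varepsilon.$$
For large $C$, Markov's inequality shows that each limit is reached with probability at most $1/6$. So Algorithm 4 rejects with probability at least $2/3$.

Finally, $|f-g|^p\le|f-g|$ for functions with range $[0,1]$. A function that is $\varepsilon$-far in $L_p$ is therefore $\varepsilon^p$-far in $L_1$, which gives the $L_p$-tester. ∎

## 5 A Matching Lower Bound

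We threshold the parity construction of Blais, Brody and Matulef [6]. As in Brody and Hatami [8], we place many instances in disjoint subcubes.

*Proof of Theorem 1.2.* For small $c_p$, the range of $\varepsilon$ is empty unless $d$ is large. First let the domain be $\{0,1\}^d$. Put $k=\lfloor d/3\rfloor$, take an integer $0\le m\le d/3$, and let $l=d-m-k$. Write points as $(a,y,z)\in\{0,1\}^m\times\{0,1\}^k\times\{0,1\}^l$, and let $|\cdot|$ denote Hamming weight. Let $\mathcal A$ be the set of $a$ with $\big||a|-m/2\big|\le\sqrt d$. By Chebyshev's inequality, $\mathcal A$ has at least $2^{m-1}$ elements.

Alice and Bob hold sets $X,Y\subseteq\mathcal A\times[k]$. Deciding whether they are disjoint requires $\Omega(2^md)$ bits of randomized communication [15]. Define
$$\chi_X(a,y)=(-1)^{\sum_{i:(a,i)\in X}y_i},\qquad G(a,y,z)=2|a|+|y|+|z|+\frac{\chi_X(a,y)+\chi_Y(a,y)}2.$$
Let $T=\lfloor m+(k+l)/2\rfloor$ and $f=\mathbf 1[G\ge T]$. The players can answer a query to $f$ by exchanging two bits.

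Suppose $X\cap Y=\emptyset$. Raising a bit of $a$ lowers the last term of $G$ by at most $2$. Raising a bit of $y$ changes at most one character, so it lowers that term by at most $1$. Thus $G$ and $f$ are monotone.

Suppose instead that $(a,i)\in X\cap Y$. The conditions $y_i=0$ and $\chi_X(a,y)=\chi_Y(a,y)=1$ are three homogeneous linear equations over $\mathbb F_2$, so at least $1/8$ of all $y$ satisfy them. By Chebyshev's inequality, at least $1/16$ of all $y$ also satisfy $\big||y|-k/2\big|\le2\sqrt d$. For each such $y$, the equation $G(a,y,z)=T$ fixes $|z|$ to an integer within $5\sqrt d$ of $l/2$. Since $l\ge d/3$, it holds for an $\Omega(1/\sqrt d)$ fraction of all $z$. At each of these points, raising $y_i$ changes $G$ from $T$ to $T-1$.

So $f$ violates a matching of at least $c\,2^{d-m}/\sqrt d$ edges, for a small absolute constant $c\in(0,1)$. For any monotone $g$, each of these edges contributes at least $2^{1-p}$ to $\sum_x|f(x)-g(x)|^p$. Put $c_p=2^{1-p}c$, and choose the largest $m$ with $c_p2^{-m}/\sqrt d\ge\varepsilon^p$. The assumptions on $\varepsilon$ give $0\le m\le d/3$. A tester then decides disjointness, so it makes $\Omega(2^md)=\Omega(c_p\sqrt d/\varepsilon^p)$ queries.

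For even $n$, compose $f$ with the map $x\mapsto(\mathbf 1[x_i>n/2])_{i\in[d]}$. This preserves monotonicity, and the violated matching lifts to a matching of violated pairs of the same relative size. ∎

## 6 Open Problems

- (Rounds of adaptivity) How many rounds of queries are needed to achieve $O(\sqrt d/\varepsilon)$? For one-sided testers, a single batch of queries does not suffice.
- (Very small distances) Theorem 1.2 stops at $\varepsilon=2^{-d/3}$ for $p=1$. What is the optimal dependence on $d$ for smaller $\varepsilon$ and large $n$?

## References

[1] P. Berman, S. Raskhodnikova, and G. Yaroslavtsev. $L_p$-testing. In *STOC*, 2014. Numbering follows the draft full version of July 16, 2016.

[2] A. Bhattacharyya, E. Grigorescu, M. Jha, K. Jung, S. Raskhodnikova, and D. P. Woodruff. Lower bounds for local monotonicity reconstruction from transitive-closure spanners. *SIAM J. Discrete Math.*, 2012.

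[3] H. Black, D. Chakrabarty, and C. Seshadhri. Domain reduction for monotonicity testing: A $o(d)$ tester for Boolean functions in $d$-dimensions. In *SODA*, 2020.

[4] H. Black, D. Chakrabarty, and C. Seshadhri. Directed isoperimetric theorems for Boolean functions on the hypergrid and an $\tilde O(n\sqrt d)$ monotonicity tester. In *STOC*, 2023.

[5] H. Black, D. Chakrabarty, and C. Seshadhri. A $d^{1/2+o(1)}$ monotonicity tester for Boolean functions on $d$-dimensional hypergrids. In *FOCS*, 2023. arXiv:2304.01416.

[6] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. *Computational Complexity*, 2012.

[7] M. Braverman, S. Khot, G. Kindler, and D. Minzer. Improved monotonicity testers via hypercube embeddings. In *ITCS*, 2023.

[8] J. Brody and P. Hatami. Distance-sensitive property testing lower bounds. arXiv:1304.6685, 2013.

[9] D. Chakrabarty and C. Seshadhri. Adaptive Boolean monotonicity testing in total influence time. In *ITCS*, 2019. arXiv:1801.02816.

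[10] M. Chen, X. Chen, H. Cui, W. Pires, and J. Stockwell. Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. arXiv:2511.04558, 2025.

[11] Y. Dodis, O. Goldreich, E. Lehman, S. Raskhodnikova, D. Ron, and A. Samorodnitsky. Improved testing algorithms for monotonicity. In *RANDOM*, 1999.

[12] F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *J. Comput. Syst. Sci.*, 2000.

[13] O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. *Combinatorica*, 2000.

[14] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[15] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[16] S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 2018.

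[17] R. K. S. Pallavoor, S. Raskhodnikova, and E. Waingarten. Approximating the distance to monotonicity of Boolean functions. *Random Struct. Algorithms*, 2022. arXiv:1911.06924.

[18] M. Saks and C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.
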